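# SHARP SCENARIO BOUNDS FOR THE SAMPLING AND PENALTY METHOD FOR POSITIVE DEFINITE STOCHASTIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many freely chosen scenarios are needed to approximate Lin's recourse formulation of a stochastic linear complementarity problem in $n$ variables. Suppose that all the matrices lie within distance $\varepsilon\in(0,1)$ of the identity and that $n\ge m:=\lceil\varepsilon^{-2}\rceil$. We show that the worst-case answer is exactly $(n+m+2)2^{n-m-1}$, less one if $\varepsilon^{-2}$ is an integer. With fewer scenarios, the sampling and penalty method can underestimate the optimal value by an arbitrary factor and return only points far from the feasible region. With this many suitably chosen scenarios and a large penalty parameter, the underestimation is bounded by a factor depending only on $\varepsilon$. We also show that, for finite sample spaces and $0<\varepsilon\le 1/(4\sqrt n)$, preserving the optimal value exactly requires the constraints of precisely $(n+1)2^{n-2}$ scenarios in the worst case.

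## 1. Introduction

A complementarity problem with random data asks for a vector $x\in\mathbb R^n$ such that
$$0\le x\perp F(x,\omega)\ge0,\qquad \omega\in\Omega\ \text{a.s.}\tag{1.1}$$
Usually no such vector exists, and Lin and Fukushima [8] therefore introduced a recourse variable. Lin [7] showed that, with a quadratic recourse cost, the model is equivalent to the semi-infinite program
$$\min\ \theta(x):=\mathbb E\|(-F(x,\omega))_+\|^2\quad\text{s.t.}\quad x\ge0,\ \ x\circ F(x,\omega)\le0,\ \ \omega\in\Omega\ \text{a.s.},\tag{1.2}$$
where $a_+:=\max\{a,0\}$ and $\circ$ is the Hadamard product. We denote its feasible region by $\mathcal F$ and its optimal value by $\theta^*$. He approximated (1.2) by
$$\min_{x\ge0}\ \frac1L\sum_{l=1}^L\Big(\|(-F(x,\omega_l))_+\|^2+\rho\,\|x\circ F(x,\omega_l)_+\|^2\Big).\tag{1.3}$$
For compact $\Omega$ and under a Hölder condition, he proved that accumulation points of the Monte Carlo solutions solve (1.2) almost surely as $L,\rho\to\infty$.

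In this paper, we determine how far this method can be improved by a better choice of scenarios. We allow any sample in (1.3), even one chosen with full knowledge of the problem, and any $\rho\ge1$.

We also consider a relaxation in which all expectations are evaluated exactly and only the scenario constraints are counted. For $S\subseteq\Omega$, let
$$\mathcal F_S:=\{x\ge0\mid x\circ F(x,\omega)\le0,\ \omega\in S\},\qquad \theta_S:=\inf\{\theta(x)\mid x\in\mathcal F_S,\ x\circ f(x)\le0\},\tag{1.4}$$
where $f(x):=\mathbb E F(x,\omega)$. Clearly $\theta_S\le\theta^*$.

Throughout, $\Omega$ is compact and is the support of the probability measure. Except in Remark 3.2, we suppose that
$$F(x,\omega)=M(\omega)x+q(\omega),\qquad \|M(\omega)-I\|\le\varepsilon,\qquad 0<\varepsilon<1,\tag{1.5}$$
with $M$ and $q$ continuous, so that $\mathcal F=\mathcal F_\Omega$. The norms are the Euclidean and spectral norms. After $F$ is multiplied by a constant, (1.5) covers every compact family of positive definite matrices, including both examples in [7]. Symmetric matrices with spectra in $[\lambda,\kappa\lambda]$ correspond to $\varepsilon=(\kappa-1)/(\kappa+1)$.

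Put $m:=\lceil\varepsilon^{-2}\rceil\ge2$ and, for $n\ge m$,
$$N:=\begin{cases}(n+m+2)\,2^{n-m-1}&\text{if } m\varepsilon^2>1,\\ (n+m+2)\,2^{n-m-1}-1&\text{if } m\varepsilon^2=1.\end{cases}\tag{1.6}$$
For instance, $\kappa=2$ gives $N=(n+11)2^{n-10}-1$. Our results under (1.5) are the following.

- For $n\ge m$, there are problems with symmetric matrices and $N$ equally likely scenarios on which (1.3) and (1.4) underestimate $\theta^*$ by any prescribed factor as soon as one scenario is missing (Section 3).
- For $n\ge m$, some choice of at most $N$ scenarios always limits the underestimation to a factor depending only on $\varepsilon$. This holds for (1.4), and for (1.3) with $\rho$ large (Section 4).
- For every $\varepsilon>0$ and $n\ge2$, the equality $\theta_S=\theta^*$ can require $(n+1)2^{n-2}$ scenarios. This is the exact worst case when $\Omega$ is finite and $\varepsilon\le1/(4\sqrt n)$ (Section 5).

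Penalized sampling for related complementarity models was studied by Liu, Xu and Ye [9], who proved convergence and, under additional conditions, exponential rates. The work closest to ours concerns the number of constraints that determine an optimal value.

- For feasible convex programs, Helly's theorem gives the bound $n$; see Levin [6] and Calafiore and Campi [2]. For general nonconvex programs, there is no finite bound [5].
- For mixed-integer convex programs, the count is governed by the Helly number $(d+1)2^k$ of $\mathbb R^d\times\mathbb Z^k$; see [1, 3].
- A finite union of convex programs can be treated piece by piece, as in [10]. For (1.2), this gives the upper bound $(n+2)2^{n-1}-1$, which does not depend on $\varepsilon$.

None of these results gives a lower bound for (1.2) under (1.5), where there are no integer variables and each scenario alone is solved by a contraction. Our examples exploit the fact that rows taken from different positive definite matrices can be linearly dependent. This is what the row $\mathcal W$-property excludes in vertical complementarity problems [13].

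## 2. Cuts and scenarios

For $J\subseteq\{1,\dots,n\}$, we denote by $\mathbb R^J$ the corresponding coordinate subspace and by $\mathbf 1_J$ the indicator vector of $J$. We first recall a standard error bound [4].

**Lemma 2.1.** *Suppose that $x\mapsto x-G(x)$ is $\varepsilon$-Lipschitz. Then $0\le x\perp G(x)\ge0$ has a unique solution $\hat x$, and*
$$(1-\varepsilon)\|x-\hat x\|\le\|(-G(x))_+\|+\big(x^TG(x)_+\big)^{1/2},\qquad x\ge0.\tag{2.1}$$

*Proof.* The solutions are the fixed points of the contraction $T(x):=(x-G(x))_+$. Hence $(1-\varepsilon)\|x-\hat x\|\le\|x-T(x)\|=\|\min\{x,G(x)\}\|$. Now use $|\min\{a,b\}|\le(-b)_++\sqrt{ab_+}$ for $a\ge0$. $\square$

Note that the last term of (2.1) vanishes if $x\circ G(x)\le0$. We write $\hat x(\omega)$ for the solution associated with $F(\cdot,\omega)$.

**Definition 2.2.** A *cut of type $i$* is an affine function $c$ with $\|\nabla c-e_i\|\le\varepsilon$, labeled by the index $i$. It *removes* a point $x\ge0$ if $x_i>0$ and $c(x)>0$. A set of cuts *covers* $C\subseteq\mathbb R^n_+$ if every point of $C$ is removed by one of them.

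Each $F_i(\cdot,\omega)$ is a cut of type $i$, and $\mathcal F_S$ consists of the nonnegative points removed by no cut coming from $S$.

Given $C$, we call a set of cuts a *certificate for $J$* if their types lie in $J$ and, at each point of $C\cap\mathbb R^J$, one of them is positive. A certificate for $J$ removes all points of $C$ with support $J$.

**Lemma 2.3.** *A finite set of cuts that covers a convex set $C$ contains, for each $J$, a certificate with at most $|J|+1$ members. If $|J|\varepsilon^2\le1$, then $|J|$ members suffice.*

*Proof.* Since $0\notin C$, the case $J=\emptyset$ is trivial. Otherwise, consider $C\cap\mathbb R^J$ together with the sets $\{x\in\mathbb R^J\mid c(x)\le0\}$, where $c$ has type in $J$. These convex sets have empty intersection. By Helly's theorem, a minimal subfamily with empty intersection has at most $|J|+1$ members.

Suppose that $|J|\varepsilon^2\le1$ and that this subfamily consists of $|J|+1$ inequalities. By Farkas' lemma and minimality, a combination of their gradients with positive coefficients vanishes on $\mathbb R^J$. Each gradient satisfies $\nabla c^T\mathbf 1_J\ge1-\varepsilon\sqrt{|J|}\ge0$, so all of them are orthogonal to $\mathbf 1_J$. Helly's theorem in dimension $|J|-1$ now contradicts minimality. $\square$

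The next lemma turns a cut into a scenario.

**Lemma 2.4.** *Let $c$ be a cut of type $i$ and let $K>0$. There is an affine map $G_c$, with a symmetric matrix satisfying (1.5), whose $i$th component is $c$ and whose other components have constant term $-2K-1$. These other components are at most $-1$ on the ball $\|x\|\le K$.*

*Proof.* Let $h:=\nabla c-e_i$. Choose a symmetric orthogonal matrix $Q$, either a reflection or the identity, with $\|h\|Qe_i=h$. The matrix $I+\|h\|Q$ has the required properties. $\square$

We finally need a nearly diagonal system that realizes all complementarity patterns along one path. The construction adapts two known ideas: exponentially long paths in triangular complementarity problems (Murty [11]) and the expansion of $t^2$ in iterated tent maps (Yarotsky [12]).

For $s\ge2$ and $(y,t)\in\mathbb R^k\times\mathbb R$, put $r_0:=t$ and
$$r_j:=r_{j-1}-s^jy_j,\qquad b_j:=y_j-\frac{2s^j}{s^{2j}-1}\,(r_{j-1}-2^{-j}),\qquad j=1,\dots,k.\tag{2.2}$$
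Note that $\partial b_j/\partial t<0$ and that the gradient of $b_j-y_j$ tends to zero as $s\to\infty$.

**Lemma 2.5.** (i) *For each $J\subseteq\{1,\dots,k\}$, there is a point $(y^J,t_J)$ at which $r_k=0$, $0\le t_J<1$, and*
$$y_j>0=b_j\quad(j\in J),\qquad y_j=0<b_j\quad(j\notin J).$$
*Moreover, $y^J_j<1$ for all $j$, and $t_J=0$ exactly when $J=\emptyset$.*

(ii) *The following identity holds:*
$$t^2+\sum_{j=1}^k\big(y_j^2-2(s/2)^jy_j\big)=r_k^2-\sum_{j=1}^k(s^{2j}-1)\,y_jb_j.\tag{2.3}$$

*Proof.* (i) We work backward from $r_k=0$. Given $r_j\in[0,2^{-j})$, set
$$y_j:=0\quad(j\notin J),\qquad y_j:=\frac{2s^j(2^{-j}-r_j)}{s^{2j}+1}\quad(j\in J),$$
and $r_{j-1}:=r_j+s^jy_j$. Then $b_j>0$ in the first case and $b_j=0$ in the second. In both cases, $0\le r_{j-1}<r_j+2(2^{-j}-r_j)\le2^{1-j}$. The remaining claims follow from $t_J=r_0=\sum_js^jy_j$.

(ii) Sum the identities $(s^{2j}-1)y_jb_j=r_j^2-r_{j-1}^2-y_j^2+2(s/2)^jy_j$. $\square$

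We will use the affine functions
$$\ell_J:=\sum_{j\in J}b_j+\sum_{j\le k,\ j\notin J}y_j.\tag{2.4}$$
By (i), $\ell_J$ vanishes at $(y^J,t_J)$ and is positive at $(y^{J'},t_{J'})$ for every $J'\ne J$.

## 3. A lower bound for sampling and penalty approximations

**Theorem 3.1.** *Let $n\ge m$ and $\delta>0$. There is a problem satisfying (1.5), with symmetric matrices, $\|q(\omega)\|\le2\sqrt m$, and $N$ equally likely scenarios, such that $\theta^*\ge(1-\varepsilon)^2/4$ and the following statements hold for every proper subset $S$ of $\Omega$:*

(a) $\theta_S\le\delta$.

(b) *For every sample from $S$ and every $\rho\ge1$, the optimal value of (1.3) is at most $\delta$, and every optimal solution has distance at least $1/2$ from $\mathcal F$.*

*Proof.* Let $k:=n-m$ and $B:=\{k+1,\dots,n\}$. We first work with a variable $d\in\mathbb R^n$ and put
$$y:=(d_1,\dots,d_k),\qquad t:=\frac1m\sum_{i\in B}d_i,\qquad b_i:=d_i-t\quad(i\in B).$$
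Then $\sum_{i\in B}b_i=0$, and $\|\nabla b_i-e_i\|=1/\sqrt m$ for $i\in B$. For $j\le k$, define $b_j$ by (2.2), with $s$ fixed so large that $\|\nabla b_j-e_j\|<\varepsilon$. For $J\subseteq\{1,\dots,k\}$, let
$$V_J:=\mathbb R^{J\cup B},\qquad p_J:=(y^J,t_J,\dots,t_J)\in V_J.$$
Thus $b_i(p_J)=0$ for $i\in J\cup B$.

We choose small positive numbers $\tau,\eta,\gamma$, in this order. We will construct $N$ cuts, and a point $d^c$ for each cut $c$, with the following properties.

- **(P1)** If $d\in V_J$ and $t>-1/\tau$, then some cut with type in $J\cup B$ is positive at $d$.
- **(P2)** For some $J$, the point $d^c$ lies in $V_J$, has $y\ge0$, and is within distance 1 of $p_J$. Moreover, $c(d^c)<1$, and every other cut with type in $J\cup B$ is nonpositive at $d^c$.

(i) Suppose that $m\varepsilon^2>1$. For each $J$, consider the functions
$$c_{J,i}:=b_i-\eta\ell_J,\qquad i\in J\cup B,$$
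where $c_{J,i}$ has type $i$. Replace $c_{J,n}$ by the two functions $c_{J,n}\pm\eta^2(t-t_J)$. This gives a family $\mathcal C_J$ of $|J|+m+1=\dim V_J+1$ functions, which are cuts for small $\eta$.

All members of $\mathcal C_J$ vanish at $p_J$. By the property of (2.4), there is a constant $a>0$ such that, for small $\eta$,
$$c(p_{J'})\le-a\eta\quad\text{if } c\in\mathcal C_J,\ J'\ne J,\ \text{and } c \text{ has type in } J'\cup B.\tag{3.1}$$
On $V_J$, we have $\ell_J=\sum_{j\in J}b_j$, and hence
$$\sum_{i\in B}c_{J,i}=-m\eta\,\ell_J,\qquad \sum_{j\in J}c_{J,j}=(1-\eta|J|)\,\ell_J.\tag{3.2}$$
Therefore, a combination of all members of $\mathcal C_J$ with positive coefficients vanishes identically on $V_J$.

The only common zero of $\mathcal C_J$ in $V_J$ is $p_J$. Indeed, the two functions of type $n$ give $t=t_J$ and $c_{J,n}=0$. Then (3.2) gives $\ell_J=0$, so $b_i=0$ for all $i\in J\cup B$. These equations determine the coordinates one after another. Together with the positive dependence, this shows that deleting any one member of $\mathcal C_J$ leaves a system of affine coordinates on $V_J$.

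Our cuts are the members of all the families $\mathcal C_J$, each increased by $\gamma$. Their number is
$$\sum_{J\subseteq\{1,\dots,k\}}(|J|+m+1)=(n+m+2)2^{n-m-1}.\tag{3.3}$$
The positive dependence gives (P1). For a cut $c$ arising from $\mathcal C_J$, let $d^c$ be the point of $V_J$ at which the other cuts arising from $\mathcal C_J$ vanish. Then $d^c\to p_J$ as $\gamma\to0$, and (P2) follows from (3.1).

(ii) Suppose that $m\varepsilon^2=1$. We keep the families $\mathcal C_J$ with $J\ne\emptyset$. Their members are still cuts for small $\eta$, because a member $c$ of type $i\in B$ satisfies
$$\|\nabla c-e_i\|^2=\frac1m+\frac{2\eta}m\,\frac{\partial\ell_J}{\partial t}+O(\eta^2)<\frac1m.$$
For $J=\emptyset$, we use instead the $m$ functions
$$b_i-\eta\ell_\emptyset+\lambda(t+1/\tau),\qquad i\in B,\qquad\lambda:=mn\eta^2,\tag{3.4}$$
without adding $\gamma$. They are cuts since $(1-\lambda)^2/m+k\eta^2\le1/m$. Their sum on $V_\emptyset$ is $m\lambda(t+1/\tau)$, which gives (P1). For small $\eta$, they are negative at every $p_J$ with $J\ne\emptyset$, so the points $d^c$ from (i) with $J\neq\emptyset$ still satisfy (P2).

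To the $i$th cut in (3.4), we assign the point $(\lambda/\tau)(me_i-\mathbf 1_B)$, at which the other cuts in (3.4) vanish. This point is within $O(\eta^2/\tau)$ of $p_\emptyset=0$, so (3.1) again gives (P2). The number of cuts is one less than (3.3).

(iii) We now define the scenarios. Apply Lemma 2.4 to each cut, with $K:=1+\max_J\|p_J\|$. Let $\Omega$ be the set of cuts with the uniform distribution, let $z:=\mathbf 1_B$, and put
$$F(x,c):=\tau\,G_c\big((x-z)/\tau\big),\qquad x^c:=z+\tau d^c.$$
The number $K$ and the constant terms of the cuts are bounded independently of $\tau$. Hence $F(z,\omega)$ and $F(x^c,\omega)$ are $O(\tau)$ for all $\omega$ and $c$. For small $\tau$, we have $x^c\ge0$ and $\|q(\omega)\|\le2\sqrt m$. By (2.1),
$$\|\hat x(\omega)-z\|=O(\sqrt\tau),\qquad\omega\in\Omega.\tag{3.5}$$

By (P1), no point of $\mathcal F$ has all its coordinates in $B$ positive. Thus $\operatorname{dist}(z,\mathcal F)\ge1$. It follows from (2.1) and (3.5) that, for small $\tau$,
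$$\sqrt{\theta^*}\ge(1-\varepsilon)\big(1-O(\sqrt\tau)\big)\ge(1-\varepsilon)/2.$$

Now let $c\notin S$. By (P2) and Lemma 2.4, $x^c\in\mathcal F_S$. Suppose that $x^c_i>0$. At most one of the numbers $F_i(x^c,\omega)$ is positive, and it is less than $\tau$. At least one of them is at most $-\tau$, since some cut has type different from $i$. Hence $x^c\circ f(x^c)\le0$, and $\theta_S\le\theta(x^c)=O(\tau^2)$.

For a sample from $S$, the penalty in (1.3) vanishes at $x^c$. The optimal value is therefore $O(\tau^2)$, uniformly in the sample and in $\rho$. At an optimal solution $x$, some summand of (1.3) is then $O(\tau^2)$. Since $\rho\ge1$, (2.1) and (3.5) give $\|x-z\|=O(\sqrt\tau)$. Taking $\tau$ small proves (a) and (b). $\square$

**Remark 3.2.** For smooth nonlinear maps with $\|\nabla_xF-I\|\le\varepsilon$, no finite bound exists when $n\ge m$ and $m\varepsilon^2>1$. To see this, fix any integer $\nu\ge3$. Take the cuts $b_i$, $i\in B\setminus\{n\}$, and the nonlinear cuts of type $n$
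$$b_n+\eta\big(\cos(t-2\pi j/\nu)-\cos(2\pi/\nu)\big),\qquad j=1,\dots,\nu.$$
For every $t$, one of the expressions in parentheses is positive, so (P1) holds. At the point $(2\pi j/\nu)\mathbf 1_B$, only the $j$th nonlinear cut is positive. Complete each cut to a map by the components $d_l-K$, with $K$ large. Part (iii) of the proof then shows that (a) and (b) hold whenever one of these $\nu$ scenarios is missing.

## 4. Optimality of the lower bound

In this section, we show that $N$ cannot be replaced by a larger number in Theorem 3.1. Put
$$\Delta:=1-\varepsilon\sqrt{m-1}>0,\qquad\beta:=\frac{9\sqrt m}{\Delta},\qquad\alpha:=\Big(\frac{9\beta}{1-\varepsilon}\Big)^2.$$
These constants depend only on $\varepsilon$. We begin with a Helly-type theorem for the nonconvex region $\mathcal F$.

**Theorem 4.1.** *Assume (1.5) and $n\ge m$. For every $z\ge0$, there is a set $S\subseteq\Omega$ with $|S|\le N$ such that*
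$$\operatorname{dist}(z,\mathcal F)\le\beta\operatorname{dist}(z,\mathcal F_S).$$

*Proof.* We may suppose that $r:=\operatorname{dist}(z,\mathcal F)/\beta>0$. The compact convex set $C:=\{x\ge0\mid\|x-z\|\le r\}$ is covered by the cuts $F_i(\cdot,\omega)$. Each cut removes a relatively open set, so finitely many of them cover $C$, and Lemma 2.3 applies. It is enough to cover $C$ with at most $N$ of these cuts. Let $B:=\{i\mid z_i>r\}$.

(i) Suppose that $|B|\ge m$, and fix $B_0\subseteq B$ with $|B_0|=m$. The support of every point of $C$ contains $B_0$. Hence certificates for the sets $J\supseteq B_0$ cover $C$, and their total size is at most (3.3). If $m\varepsilon^2=1$, Lemma 2.3 saves one cut for $J=B_0$.

(ii) Suppose that $\sum_{i\notin B}z_i^2\ge6mr^2$. Put $a_i:=z_i^2/r^2\le1$ for $i\notin B$ and $a_i:=0$ for $i\in B$. If $J$ is the support of a point of $C$, then $\sum_{i\notin J}a_i\le1$. Since $2^{-a}\le1-a/2$ on $[0,1]$, the number of such supports is at most
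$$\sum_J2^{\,1-\sum_{i\notin J}a_i}=2\prod_{i=1}^n(1+2^{-a_i})\le2^{n+1}e^{-3m/2}\le2^{n+1-2m}\le2^{n-m-1}.$$
Their certificates contain at most $(n+1)2^{n-m-1}\le N$ cuts.

(iii) Suppose that neither (i) nor (ii) applies. If $F_i(z,\omega)>2r$ for some $i\in B$ and some $\omega$, then this cut alone covers $C$. We show that such a cut must exist.

Otherwise, let $h:=6r/\Delta$ and $x:=(z-h\mathbf 1)_+$. Then
$$\|x-z\|\le\sqrt{m-1}\,h+\sqrt{6m}\,r<\beta r.$$
If $x_i>0$, then $i\in B$ and $x_i-z_i=-h$. Using $m\varepsilon^2<2$, we obtain, for every $\omega$,
$$F_i(x,\omega)\le2r-h+\varepsilon\|x-z\|\le2r+\sqrt{12}\,r-\Delta h<0.$$
Thus $x\in\mathcal F$, which contradicts $\operatorname{dist}(z,\mathcal F)=\beta r$. $\square$

**Theorem 4.2.** *Assume (1.5) and $n\ge m$.*

(i) *There is a set $S\subseteq\Omega$ with $|S|\le N$ and $\theta^*/\alpha\le\theta_S\le\theta^*$.*

(ii) *There is a sample of size at most $N$ for which the optimal value of (1.3) is at least $\theta^*/\alpha$ for all sufficiently large $\rho$.*

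*Proof.* (i) The mean map $f$ satisfies the hypothesis of Lemma 2.1. Let $z$ solve $0\le z\perp f(z)\ge0$, and take $S$ from Theorem 4.1. Let $x$ be feasible in (1.4). By (2.1) and Jensen's inequality,
$$(1-\varepsilon)\|x-z\|\le\|(-f(x))_+\|\le\sqrt{\theta(x)}.$$
Some point of $\mathcal F$ lies within distance $\beta\|x-z\|$ of $z$, and $\sqrt\theta$ is 2-Lipschitz. Hence
$$\sqrt{\theta^*}\le\sqrt{\theta(x)}+2(1+\beta)\|x-z\|\le\sqrt{\alpha\,\theta(x)}.$$

(ii) We may suppose that $\theta^*>0$. For a fixed finite sample $S$, (2.1) shows that solutions of (1.3) exist and are bounded uniformly in $\rho\ge1$. Their accumulation points as $\rho\to\infty$ lie in $\mathcal F_S$. The optimal value therefore increases to a limit $\sigma$, and (2.1) gives
$$\sigma\ge(1-\varepsilon)^2\min_{x\in\mathcal F_S}\frac1{|S|}\sum_{\omega\in S}\|x-\hat x(\omega)\|^2.$$

Let $D$ be the diameter of the compact set $\{\hat x(\omega)\mid\omega\in\Omega\}$, let $z$ be one of its points, and put $R:=\operatorname{dist}(z,\mathcal F)$. Evaluating $\theta$ at a point of $\mathcal F$ nearest to $z$ gives $\sqrt{\theta^*}\le2(R+D)$.

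If $D\le R/(2\beta)$, take $S$ from Theorem 4.1. Then $\sqrt\sigma\ge(1-\varepsilon)R/(2\beta)$ and $\sqrt{\theta^*}\le3R$.

If $D>R/(2\beta)$, let $S$ consist of two scenarios that attain the diameter; note that $N\ge2$. Then $\sqrt\sigma\ge(1-\varepsilon)D/2$ and $\sqrt{\theta^*}\le(4\beta+2)D$.

In both cases, $\theta^*<\alpha\sigma$, which proves (ii). $\square$

**Remark 4.3.** If $n<m$, only case (iii) can occur in the proof of Theorem 4.1. Theorems 4.1 and 4.2(i) then hold with a single scenario.

Also, by Carathéodory's theorem, each $f_i$ is a nonnegative combination of at most $n+1$ of the functions $F_i(\cdot,\omega)$. The constraint $x\circ f(x)\le0$ in (1.4) can thus be replaced by at most $n(n+1)$ further scenarios.

## 5. The case where the exact optimal value is required

Good conditioning reduces the count in Section 4 by a factor of about $2^m$. We next show that it gives almost no saving if we require $\theta_S=\theta^*$. For comparison, if $M(\omega)\equiv I$, then $n$ scenarios suffice, one maximizing each $q_i$.

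**Theorem 5.1.** *Let $n\ge2$, and consider problems satisfying (1.5) with $\Omega$ finite.*

(i) *For every $\varepsilon\in(0,1)$, there is such a problem, with symmetric matrices, in which $(n+1)2^{n-2}$ different scenarios $\omega$ satisfy $\theta_{\Omega\setminus\{\omega\}}<\theta^*$.*

(ii) *There is always a set $S$ with $\theta_S=\theta^*$ and $|S|\le(n+2)2^{n-1}-1$. If $\varepsilon\le1/(4\sqrt n)$, there is one with $|S|\le(n+1)2^{n-2}$.*

*Proof.* (i) Let $k:=n-1$, write $x=(y,x_n)$, and use (2.2) with $t:=1-x_n$. Fix $s$ so large that $\|\nabla b_j-e_j\|<\varepsilon$ for all $j\le k$. For $J\subseteq\{1,\dots,k\}$, put
$$V_J:=\mathbb R^{J\cup\{n\}},\qquad p_J:=(y^J,1-t_J),\qquad z:=\big(s/2,\dots,(s/2)^k,1\big).$$
The left side of (2.3) is $\psi(x):=\|x-z\|^2-\sum_{j\le k}z_j^2$. Reading off its value and gradient at $p_J$ from the right side, we obtain
$$\psi(x)=\|x-p_J\|^2-\sum_{j\in J}(s^{2j}-1)\,y^J_j\,b_j(x),\qquad x\in V_J.\tag{5.1}$$

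Fix a small $\eta>0$. For $J\ne\emptyset$, form $\mathcal C_J$ from the cuts $c_{J,j}:=b_j-\eta\ell_J$, $j\in J$, by replacing one of them with the two cuts $c_{J,j}\pm\eta^2(t-t_J)$. As in (3.1), a member of $\mathcal C_J$ with type in $J'$ is negative at $p_{J'}$ whenever $J'\ne J$. On $V_J$, we have
$$b_j=c_{J,j}+\frac{\eta}{1-\eta|J|}\sum_{l\in J}c_{J,l},\qquad j\in J.$$
Hence the $|J|+1$ members of $\mathcal C_J$ are affine coordinates on $V_J$ with origin $p_J$, and (5.1) becomes
$$\psi(x)=\|x-p_J\|^2-\sum_{c\in\mathcal C_J}\mu_c\,c(x)\quad\text{with all }\mu_c>0.\tag{5.2}$$

For small $\gamma>0$, our cuts are the functions $c+\gamma$, where $c\in\mathcal C_J$ and $J\ne\emptyset$, together with the cut $x_n-1+\sqrt\gamma$ of type $n$. Their number is $\sum_J(|J|+1)=(n+1)2^{n-2}$.

Suppose that no cut removes $x\ge0$, and let $J$ be the support of $y$. If $J\ne\emptyset$, then $\psi(x)\ge\gamma\sum_{c\in\mathcal C_J}\mu_c$ by (5.2). If $J=\emptyset$, then $\psi(x)=t^2\ge\gamma$. Thus $\psi(x)\ge a\gamma$, with $a>0$ independent of $\gamma$.

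We assign a point to each cut. For $c+\gamma$ with $c\in\mathcal C_J$, take the point of $V_J$ at which the other members of $\mathcal C_J$ equal $-\gamma$ and the sum in (5.2) vanishes. It is within $O(\gamma)$ of $p_J$. For the cut of type $n$, take $(0,1-\gamma)$. When $\gamma$ is small, each assigned point is nonnegative, is strictly below $z$ in every coordinate, is removed by no other cut, and satisfies $\psi=O(\gamma^2)<a\gamma$.

Turn the cuts into scenarios by Lemma 2.4, with $K$ exceeding the norms of all assigned points, and let them share a total probability $\zeta>0$. Give the remaining probability to the scenario $x\mapsto x-z$. Every $x\in\mathcal F$ satisfies $x\le z$, so
$$\theta^*\ge(1-\zeta)\Big(\sum_{j\le k}z_j^2+a\gamma\Big).$$
At each assigned point $x$, we have $\theta(x)\to\|x-z\|^2$ and $f(x)\to x-z<0$ as $\zeta\to0$. For small $\zeta$, this point is therefore feasible in (1.4) once its own scenario is deleted, and its value is less than $\theta^*$.

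(ii) The cuts $F_i(\cdot,\omega)$ cover the convex set $C:=\{x\ge0\mid\theta(x)<\theta^*\}$. Let $\mathcal A$ be a minimal subset of them that covers $C$. It is enough to bound $|\mathcal A|$. By Lemma 2.3,
$$|\mathcal A|\le\sum_{J\ne\emptyset}(|J|+1)=(n+2)2^{n-1}-1.$$

Now let $\varepsilon\le1/(4\sqrt n)$. Every cut $c$ of type $i$ then satisfies
$$|c(x)-c(0)-x_i|\le\|x\|_\infty/4.\tag{5.3}$$
By minimality, each $c\in\mathcal A$ has a point $x^c\in C$ that only $c$ removes. Call $c$ *lone* if no other member of $\mathcal A$ has its type. If all members are lone, then $|\mathcal A|\le n$ and we are done. Otherwise, choose a cut $c^*$ maximizing $\|x^c\|_\infty$ among those that are not lone. Let $h>0$ be this maximum, attained in coordinate $i$.

We claim that every $c\in\mathcal A$ of type $i$ has $c(0)\le-h/4$. If $c\ne c^*$, then $c(x^{c^*})\le0$, and (5.3) gives $c(0)\le-3h/4$. If $c^*$ itself has type $i$, take another cut $c$ of that type. From $c(x^c)>0$ and (5.3), we get $x^c_i>h/2$. Then $c^*(x^c)\le0$ gives $c^*(0)\le-h/4$, as claimed.

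Choose any certificates $\mathcal A_J\subseteq\mathcal A$ for the sets $J\ni i$. Let $c$ be a cut that is not lone, and let $J$ be the support of $x^c$. If $i\notin J$, the claim and (5.3) show that all cuts of type $i$ are nonpositive at $x^c$. Whether or not $i\in J$, a member of $\mathcal A_{J\cup\{i\}}$ that is positive at $x^c$ therefore has type in $J$. It removes $x^c$, and so it equals $c$. A lone cut of type $i$ also lies in one of the certificates, since the support of its point contains $i$. Thus only lone cuts of types other than $i$ can lie outside $\bigcup_{J\ni i}\mathcal A_J$.

Let $j_1,\dots,j_e$ be the types of the lone cuts, excluding $i$, and put $J_l:=\{i,j_1,\dots,j_l\}$. Start from certificates with $|\mathcal A_J|\le|J|$, which exist by Lemma 2.3. Consider $l=e,\dots,1$ in turn. If the current certificate for $J_l$ omits the cut of type $j_l$, then it is also a certificate for $J_{l-1}$, and we use it in place of the original one. This frees an allowance of $|J_{l-1}|\ge1$ cuts, which pays for the omitted cut. Consequently,
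$$|\mathcal A|\le\sum_{J\ni i}|J|=(n+1)2^{n-2}.\qquad\square$$

The proof of (ii) does not use the constraint $x\circ f(x)\le0$. Theorem 5.1 therefore remains true if this constraint is deleted from (1.4).

## 6. Conclusions

For affine problems satisfying (1.5) with $n\ge m$, we have found the exact worst-case number (1.6) of scenarios needed to keep (1.3) or (1.4) from underestimating $\theta^*$ by an unbounded factor. It has order $n2^n$ for every fixed condition number greater than one. Hence no choice of sample points or penalty parameters can turn the convergence theorem of [7] into such a guarantee with polynomially many scenarios.

Our upper bounds assert that good scenarios exist, and they do not provide an efficient way to find them. For exact preservation of the optimal value with finite $\Omega$, we have determined the worst case when $\varepsilon\le1/(4\sqrt n)$. For larger $\varepsilon$, Theorem 5.1 determines it within a factor of three.
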